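\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{PP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Worst-Case LP Decoding of Random Regular LDPC Codes\\ Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decomposition methods such as ADMM solve the linear program (LP) for decoding a low-density parity-check (LDPC) code much faster, in practice, than general-purpose solvers do. We ask whether the decoding LP of a typical code is inherently easier than a general LP. For worst-case received words we show that it is not.

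Consider regular codes of length $N$ with fixed degrees $3\le d_v<d$, and with an even number of checks if both degrees are even. Almost every such code is universal: each nonempty polytope in the unit cube with a description of size $N/\polylog N$ is, up to reflections, a coordinate projection of the set of LP optima for some output of the binary symmetric channel. Given a table that depends only on the code, this output is computed in nearly linear time. One rounded bit of the LP solution then decides an arbitrary linear feasibility problem of that size.

On the same codes we construct a received word with one error and many erasures for which ADMM, from its usual starting point, stays far from every LP optimum for $2^{N/\polylog N}$ iterations.
\end{abstract}

\section{Introduction}

Feldman, Wainwright and Karger~\cite{FWK} relaxed maximum likelihood decoding of a binary linear code to a linear program. For an LDPC code this program has a special form. Each constraint involves a few bits, all constraints are copies of one polytope, and on the binary symmetric channel (BSC) all costs have the same magnitude. Vontobel and Koetter~\cite{VK} and Burshtein~\cite{Bur} used this form to build iterative solvers. Barman, Liu, Draper and Recht~\cite{BLDR} combined the Alternating Direction Method of Multipliers (ADMM) with a fast projection onto the parity polytope. Their decoder is parallel and, in experiments that include random $(3,6)$-regular codes on the BSC, about as fast as belief propagation.

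The linear-time guarantee of~\cite[Prop.~1]{BLDR} concerns the cost of the output, up to an error proportional to the block length. The decoded word, however, is read from the optimal point. The authors also observe that their decoder slows down when that point is a pseudocodeword. This suggests a question. Fix one good code, say a random one, and allow a decoder to be designed for that code alone. Is finding the LP optimum, or merely its hard decisions, any easier than general linear programming?

We show that in the worst case it is not, up to polylogarithmic factors. The result holds for all long regular codes that satisfy four conditions. Random regular codes with degrees $3\le d_v<d$ satisfy them, apart from one parity exception. On such a code, any LP of nearly linear size can be programmed into the received bits (Theorems~\ref{thm:universal} and~\ref{thm:bit}). Decoders that always reproduce the LP's hard decisions in nearly linear time would therefore give a nearly linear time algorithm, with advice, for linear feasibility. Decoding circuits of polynomial size and polylogarithmic depth would give such circuits for all of~P. For ADMM we also prove an unconditional lower bound of $2^{N/\polylog N}$ iterations on a channel with errors and erasures (Theorem~\ref{thm:admm}). Our received words are adversarial, and we make no claim about typical noise below the decoding threshold.

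Several special classes of LPs are known to be as hard as the general one, including two-commodity flow~\cite{Itai} and three-way transportation~\cite{DO}. Closest to our work, Pr\r{u}\v{s}a and Werner proved this for the local marginal polytope of a graphical model~\cite{PW1} and for relaxations of covering and packing problems~\cite{PW2}. Like them, we first break an LP into equations with three terms. Those reductions construct the graph of the instance. Similarly, Bruck and Naor~\cite{BN} constructed codes whose maximum likelihood decoding remains hard after preprocessing. Here the graph is given, it is a random expander, and the costs are only signs. We know of no earlier hardness result for LP decoding of random codes.

Two ingredients adapt known ideas. We route paths with random walks and the local lemma, following work on disjoint paths in expanders~\cite{PU,BFU}. We spread local defects over trees, as in the canonical completion of Koetter and Vontobel~\cite{KV} and the tree vectors of Guruswami, Manohar and Mosheiff~\cite{GMM}. The latter paper also derives $\ell_p$ bounds from expansion.

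Section~\ref{sec:background} fixes notation and the class of codes. Section~\ref{sec:main} states the universality theorem and derives its consequences, and Section~\ref{sec:geometry} proves it. Section~\ref{sec:admm} treats ADMM, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Fix degrees $3\le d_v<d$. Let $H$ be an $M\times N$ parity-check matrix with $d_v$ ones in each column and $d$ in each row. Let $G$ be its Tanner graph, and write $\Ne(\cdot)$ for neighborhoods in $G$. We treat $H$ as a real matrix unless we write ``mod $2$''. Logarithms are to base two.

The parity polytope $\PP_d$ is the convex hull of the even-weight vectors in $\{0,1\}^d$. It consists of the points of $[0,1]^d$ at $\ell_1$ distance at least one from every odd-weight binary vector~\cite{FWK}. Let $P_j$ select the coordinates in $\Ne(j)$. For log-likelihood ratios $\gamma$, the decoding LP is
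\begin{equation}\label{eq:lp}
\text{minimize }\gamma^Tx\quad\text{subject to}\quad P_jx\in\PP_d\ \text{ for every check } j .
\end{equation}
Suppose that $y\in\{0,1\}^N$ is received over a BSC with crossover probability below $1/2$. Put $e_i=|x_i-y_i|$, which is an affine function of $x_i\in[0,1]$. Then~\eqref{eq:lp} amounts to minimizing $\sum_i e_i$.

\begin{definition}
For $\delta>0$, the code is \emph{$\delta$-good} if the following hold.
\begin{itemize}
\item[(C1)] Of the $M$ singular values of $H$, all but the largest lie in $[\delta,\sqrt{d_vd}-\delta]$.
\item[(C2)] Every set $S$ of at most $\delta M$ checks has $|\Ne(S)|\ge\big((1-1/d_v)d+\delta\big)|S|$.
\item[(C3)] At most $\sqrt N$ nodes lie on cycles of length at most $\delta\log N$.
\item[(C4)] Some word $y^0\in\{0,1\}^N$ violates every check.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:random}
There is a $\delta=\delta(d_v,d)>0$ such that a uniformly random $(d_v,d)$-regular code is $\delta$-good with probability tending to one as $N\to\infty$, provided that $M$ is even when $d_v$ and $d$ are both even.
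\end{proposition}

The appendix derives this from known facts. Implied constants may depend on $d_v$, $d$ and $\delta$, and $N$ is assumed large in terms of these. The \emph{size} of an integer system $A\xi=b$ is its number of rows and columns plus the total bit length of its nonzero entries. Systems are given as lists of their nonzero entries.

\section{Decoding as general linear programming}\label{sec:main}

In this section we state the main theorem and show that its hardness survives rounding.

\subsection{Universality}

\begin{theorem}\label{thm:universal}
There is a constant $C=C(d)$ such that the following holds for every $\delta$-good code of sufficiently large length $N$. Let $\mathcal P=\{\xi\in[0,1]^n:A\xi=b\}$, where the system has size at most $N/\log^CN$. There are a BSC output $y$ and coordinates $i_1,\dots,i_n$ such that, if $\mathcal P$ is nonempty,
\[
\mathcal P=\big\{(e_{i_1},\dots,e_{i_n}) : x\text{ is optimal in~\eqref{eq:lp}}\big\}.
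\]
Given a table that depends only on the code, $y$ and the coordinates can be computed from $(A,b)$ in time $N\polylog N$, and also by circuits of polynomial size and polylogarithmic depth.
\end{theorem}

The size bound is optimal up to the logarithmic factor. There are only $N2^N$ choices of a word and a coordinate, while systems of size $L$ define $2^{\Omega(L)}$ different single points of $[0,1]$.

\subsection{Hard decisions}

\begin{theorem}\label{thm:bit}
On the same codes, with a larger $C$, let $A\xi=b$ have size $L\le N/\log^CN$. With the same resources one can compute a BSC output $y$ and a coordinate $i$ with the following property. Every optimum of~\eqref{eq:lp} has $x_i=y_i$ if the system has a solution $\xi\ge0$, and $x_i=1-y_i$ if it has none.
\end{theorem}

\begin{proof}
By Farkas' lemma, exactly one of the two systems
\[
A\xi=b\qquad\text{and}\qquad A^T(\eta^+-\eta^-)=\sigma,\quad b^T(\eta^+-\eta^-)=-1
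\]
has a nonnegative solution. A subdeterminant of an integer matrix is at most the product of $1+|a|$ over its entries $a$. By Cramer's rule, the solvable system therefore has a solution bounded by $2^B$, where $B=O(L)$. As in the classical self-dual embedding, combine the two:
\begin{gather*}
A\xi=t_0b,\qquad A^T(\eta^+-\eta^-)=\sigma,\qquad b^T(\eta^+-\eta^-)=-t_1,\\
2^Bt_0=1-\tau,\qquad 2^Bt_1=\tau .
\end{gather*}
Restrict all unknowns to $[0,1]$. This system has size $O(L)$. It has a solution, obtained by scaling the bounded solution by $2^{-B}$ and setting the unknowns of the other system to zero. If $t_0>0$ the first system is solvable, and if $t_1>0$ the second is. Hence $\tau=0$ in all solutions in the first case, and $\tau=1$ in the second. Apply Theorem~\ref{thm:universal} and let $i$ be the coordinate of $\tau$.
\end{proof}

Call a decoder \emph{faithful} if, for every BSC output, it returns the bit $c\in\{0,1\}$ in position $i$ whenever all optima of~\eqref{eq:lp} have $x_i=c$. Rounding any point at $\ell_\infty$ distance less than $1/2$ from an optimum gives a faithful decoder.

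\begin{corollary}
Fix $\delta$ and any sequence of $\delta$-good codes with lengths $N_k<N_{k+1}\le2N_k$. Decoders may use advice that depends on the code.
\begin{itemize}
\item[(a)] If the codes have faithful decoders running in time $T(N)$, with $T$ nondecreasing, then linear feasibility problems of size $L$ can be decided, with advice, in time $T(L\polylog L)+L\polylog L$.
\item[(b)] If they have faithful decoding circuits of polynomial size and polylogarithmic depth, then every problem in $\mathrm P$ has such circuits.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:bit} to the first code that is long enough. For (b), use the P-completeness of linear feasibility under log-space reductions~\cite{DLR}.
\end{proof}

\section{The geometry of the optimal set, and how to program it}\label{sec:geometry}

\subsection{Introduction to the construction}

We cannot remove nodes from $G$. Nor can we force all the bits outside a small gadget to zero, since in an expander this would force the gadget to zero as well. We instead start from a word that violates every check. Its optimal set is large and has a simple description.

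\begin{lemma}\label{lem:syndrome}
Let $s=Hy\bmod2$, viewed as a real $0/1$ vector. If $\mathcal Q=\{e\ge0:He=s\}$ is nonempty, then it is the optimal set of~\eqref{eq:lp}, written in the coordinates $e$.
\end{lemma}

\begin{proof}
A feasible point has $(He)_j\ge1$ at each violated check and $(He)_j\ge0$ at the others. Thus $d_v\sum_ie_i\ge\sum_js_j$, with equality exactly when $He=s$. Conversely, each $e\in\mathcal Q$ gives a feasible $x$. At a satisfied check, $P_jx=P_jy$. At a violated check, $P_jx$ is a convex combination of the words that differ from $P_jy$ in one bit.
\end{proof}

For $y^0$, the set $\mathcal Q$ contains the constant vector $1/d$. Flipping one bit of $y^0$ satisfies its checks and forces $e=0$ on all their neighbors. We use such flips to cut a subgraph loose, and the remaining variables absorb its effect. Section~\ref{sec:isolated} shows that this works if the surroundings of the subgraph are trees. Section~\ref{sec:embedding} finds such subgraphs with any prescribed pattern. Section~\ref{sec:program} gives one pattern that can express every LP.

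\subsection{Isolated subgraphs}\label{sec:isolated}

We first show that small defects can be corrected by small changes.

\begin{lemma}\label{lem:inverse}
There is a constant $C_0$ such that every $g\in\R^M$ equals $Hh$ for some $h$ with $\|h\|_\infty\le C_0\|g\|_\infty$.
\end{lemma}

\begin{proof}
By duality it suffices to show $\|H^Tw\|_1=\Omega(\|w\|_1)$. Normalize so that $\|w\|_1=M$, and write $\|H^Tw\|_1=\eta M$. Let $S$ index the $\lfloor\delta M\rfloor$ largest values of $|w_j|$. Outside $S$ we have $|w_j|=O(1)$.

Put $\beta=(1-1/d_v)d+\delta$. By (C2) and the max-flow min-cut theorem, there are weights $\theta_{ji}\ge0$ on the edges at $S$ with $\sum_i\theta_{ji}=\beta$ and $\sum_{j\in S}\theta_{ji}\le1$. For $j\in S$, average the inequalities
\[
|w_j|\le|(H^Tw)_i|+\sum_{j'\in\Ne(i)\setminus\{j\}}|w_{j'}|,\qquad i\in\Ne(j),
\]
with weights $\theta_{ji}/\beta$. This gives, entrywise on $S$,
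\[
|w|\le Q|w|+a+O(1)\cdot\mathbf 1 .
\]
Here $a\ge0$ and $\|a\|_1\le\eta M$. The matrix $Q$ has zero diagonal, and $Q_{jj'}=\beta^{-1}\sum_{i\in\Ne(j)\cap\Ne(j')}\theta_{ji}$ otherwise.

The row sums of $Q$ are at most $d_v-1$. The sum of column $j'$ is at most
\[
\beta^{-1}\sum_{i\in\Ne(j')}(1-\theta_{j'i})=\frac{d-\beta}{\beta}=:\kappa<\frac1{d_v-1}.
\]
By interpolation, $\|Q\|_{p\to p}\le\kappa^{1/p}(d_v-1)^{1-1/p}$. This is below one for $p=1$, for $p=2$, and hence for some fixed $p>2$. So $(I-Q)^{-1}=\sum_kQ^k$ is nonnegative and bounded on both $\ell_1$ and $\ell_p$. We can therefore split $w=w'+w''$ with
\[
\|w'\|_1=O(\eta M),\qquad\|w''\|_p=O(M^{1/p}).
\]
If $\eta$ is small, then $\|w''\|_1\ge M/2$, and (C1) gives $\|H^Tw''\|_2\ge\delta\sqrt M/2$. On the other hand, $\|H^Tw''\|_1=O(\eta M)$ and $\|H^Tw''\|_p=O(M^{1/p})$. H\"older's inequality gives $\|H^Tw''\|_2=O(\eta^{(p-2)/(2p-2)}\sqrt M)$. Hence $\eta=\Omega(1)$.
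\end{proof}

From now on, all walks are non-backtracking. A subgraph $\Gamma$ of $G$ is \emph{$R$-isolated} if no walk of length between $1$ and $R$ has both ends in $\Gamma$ and all its edges outside $\Gamma$. For any graph $\Gamma$ of variables and checks, let $\mathcal P(\Gamma)$ be the set of assignments of values in $[0,1]$ to its variables such that the neighbors in $\Gamma$ of each check sum to one.

\begin{lemma}[Isolation lemma]\label{lem:isolation}
There is a constant $R$ with the following property. Let $\Gamma$ be $R$-isolated. For each variable $v\notin\Gamma$ adjacent to a check of $\Gamma$, continue the edge from that check to $v$ by any two further steps. Flip the bit of $y^0$ at which this walk ends. For the resulting word $y$, the projection of $\mathcal Q$ onto the variables of $\Gamma$ is $\mathcal P(\Gamma)$.
\end{lemma}

\begin{proof}
Choose $K\ge4$ with $C_0(d-1)^{3-K}\le1/(8d)$, and put $R=4K+12$. Different walks of length at most $R/2$ that leave $\Gamma$ have different ends. Otherwise we could drop their common final segment and join them, contradicting isolation. So, to this depth, $G$ consists of $\Gamma$ and disjoint trees hanging from it.

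The \emph{level} of a variable in these trees is the number of checks outside $\Gamma$ on its path to $\Gamma$. Variables of $\Gamma$ have level zero. A check outside $\Gamma$ has the level of its children. The flipped bits have level one and disjoint neighborhoods. The satisfied checks are exactly their neighbors, which have levels one and two.

Each level-zero variable outside $\Gamma$ is adjacent to a satisfied check, so it vanishes on $\mathcal Q$. The checks of $\Gamma$ are violated. Hence the projection lies in $\mathcal P(\Gamma)$.

Conversely, extend a point of $\mathcal P(\Gamma)$ to a vector $e^0$ as follows. Set the other level-zero variables to zero. Then process the checks of levels $1,\dots,K$ in order. The parent of a satisfied check has value zero, and we give its children value zero. If a violated check has a parent of value $t$, give each child the value $(1-t)/(d-1)$. Set all remaining variables to $1/d$.

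The map $t\mapsto(1-t)/(d-1)$ contracts towards $1/d$ by the factor $1/(d-1)$. So the values at level $k\ge2$ are within $(d-1)^{2-k}$ of $1/d$. Let $I$ be the set of variables of level at most three. Then $e^0\ge0$, and $e^0\ge1/(2d)$ outside $I$ because $d\ge4$. The defect $s-He^0$ is supported on the checks of level $K+1$, and its $\ell_\infty$ norm is at most $(d-1)^{2-K}$.

We remove this defect without changing the values on $I$. Call a check \emph{inner} if it lies in $\Gamma$ or has level at most three. All neighbors of an inner check lie in $I$. Suppose that $g$ vanishes on the inner checks, and take $h$ from Lemma~\ref{lem:inverse}. Let $h'$ agree with $h$ on $I$. Extend it down to level $K$ by multiplying by $-1/(d-1)$ at each level, and let it vanish elsewhere. Then $Hh'$ is supported on level $K+1$, and
\[
\|Hh'\|_\infty\le(d-1)^{3-K}C_0\|g\|_\infty\le\tfrac12\|g\|_\infty .
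\]
The correction $h-h'$ vanishes on $I$ and has norm at most $2C_0\|g\|_\infty$. It leaves the defect $Hh'$, to which the same step applies. Starting from $g=s-He^0$, the corrections sum to a vector of norm at most $4C_0(d-1)^{2-K}\le1/(2d)$. Adding it to $e^0$ gives the required point of $\mathcal Q$.
\end{proof}

\subsection{Finding isolated subgraphs}\label{sec:embedding}

A \emph{pattern} is a bipartite multigraph of variables and checks with all degrees between one and three. For odd $\Lambda$, let $\Gamma^\Lambda$ be obtained from the pattern $\Gamma$ by replacing each edge with an alternating path of length $\Lambda$. A check of degree two turns a value $t$ into $1-t$. If $\Lambda\equiv1\pmod4$, each path has an even number of interior checks, so $\mathcal P(\Gamma^\Lambda)$ projects onto $\mathcal P(\Gamma)$.

\begin{lemma}\label{lem:embedding}
There is a constant $C_1=C_1(d)$ such that, for every fixed $R$ and large $N$, the following holds for some $\Lambda=\Theta(\log N)$ with $\Lambda\equiv1\pmod4$. For every pattern $\Gamma$ with at most $N/\log^{C_1}N$ nodes, $G$ contains an $R$-isolated copy of $\Gamma^\Lambda$ in which variables are variables and checks are checks.
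\end{lemma}

\begin{proof}
A \emph{dart} is a directed edge. The \emph{free walk} $X_0,X_1,\dots$ from a dart begins with that dart and chooses each further step uniformly among the non-backtracking ones. The probability of a given walk is the product of $1/(\deg-1)$ over its interior nodes. It is unchanged by reversal.

\emph{Mixing.} On functions of the edges, let $\Pi_v$ and $\Pi_c$ average over the edges at each variable and at each check. Steps through variables and through checks act as
\[
B_v=\Pi_v-\frac{I-\Pi_v}{d_v-1},\qquad B_c=\Pi_c-\frac{I-\Pi_c}{d-1}.
\]
We have $\|B_vu\|^2\le\|u\|^2-\frac34\|u-\Pi_vu\|^2$, and likewise for $B_c$. So a unit vector with $\|B_cB_vu\|^2\ge1-\eta$ has $\|\Pi_c\Pi_vu\|\ge1-O(\sqrt\eta)$. For $u\perp\mathbf1$, (C1) gives $\|\Pi_c\Pi_vu\|\le1-\delta/\sqrt{d_vd}$. Hence $B_cB_v$ has norm $1-\Omega(1)$ on $\mathbf1^\perp$. There is thus an $\ell=\Theta(\log N)$ such that, over $\ell$ or more steps, all transition probabilities between darts of compatible directions lie between $1/(2Nd_v)$ and $3/(2Nd_v)$. Take the least $\Lambda\ge3\ell+3$ with $\Lambda\equiv1\pmod4$.

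\emph{Terminals.} Put $r=\lceil3\log\log N\rceil$. Call a node \emph{clean} if its ball of radius $2r$ induces a tree. Walks of length at most $2r$ from a clean node have distinct ends. Therefore, for clean $v$ and $k\ge r$,
\begin{equation}\label{eq:hit}
\Pr(X_k=v\mid X_0,\dots,X_{k-r})\le2^{1-r}.
\end{equation}
By (C3), at most $\sqrt N\polylog N$ nodes are not clean. The uniform distribution on darts is stationary. By Markov's inequality, all but $o(N)$ nodes therefore have this property: from each outgoing dart, a free walk of length $\Lambda$ meets only clean nodes with probability at least $1-N^{-1/4}$. Such nodes are themselves clean.

Among them, greedily choose a \emph{terminal} of the correct type for each node of $\Gamma$, at pairwise distances greater than $5r$. Each choice excludes at most $d^{5r+1}$ nodes, so this is possible for a suitable $C_1$. At each terminal, assign distinct outgoing darts to the incident edges of $\Gamma$.

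\emph{Random paths.} Independently for each edge $f$ of $\Gamma$, take a free walk of length $\Lambda$ from one of its darts, conditioned to finish with the reverse of the other. Call it $W_f$. By mixing and reversal:
\begin{itemize}
\item[$(*)$] If an initial and a final segment of $W_f$ are separated by at least $\ell$ steps, their joint law is at most three times that of two independent free walks from the two darts.
\end{itemize}
Since $\Lambda\ge3\ell+3$, any two positions on $W_f$ lie in such a pair of segments. So does either half of $W_f$.

The walks define a locally injective map $\psi:\Gamma^\Lambda\to G$. Let $E_f$ be the event that $W_f$ meets a node that is not clean. By $(*)$, $\Pr(E_f)\le6N^{-1/4}$. Let $E_{ff'}$ be the event that some nodes $p$ on $f$ and $q$ on $f'$, at distance greater than $2r$ in $\Gamma^\Lambda$, have clean images at distance at most $R$ in $G$. We allow $f'=f$. We claim that, for every $f$,
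\begin{equation}\label{eq:collide}
\sum_{f'}\Pr(E_{ff'})=O(\Lambda^22^{-r})=o(1).
\end{equation}

By $(*)$, at the cost of a constant factor, we may replace $\psi(p)$ and $\psi(q)$ by positions $X_i$ and $X^\alpha_j$ of free walks. Here $X$ starts from a dart of $f$, and $X^\alpha$ starts from an assigned dart $\alpha$. The two walks are equal if their darts agree, and independent otherwise. It suffices to bound the sum over $\alpha$ by $O(2^{-r})$ for fixed $i$ and $j$. If the walks are equal, then $|i-j|>2r$, and we apply~\eqref{eq:hit} to the later position. For independent walks there are three cases.
\begin{itemize}
\item Suppose $j\ge r$. Condition on $X_i$, and let $v$ be one of the $O(1)$ nodes within distance $R$ of it. By reversal, $\sum_\alpha\Pr(X^\alpha_j=v)$ is at most $d$ times the largest probability that a free walk is at a terminal at time $j$. At most one terminal lies within distance $r$ of that walk's position at time $j-r$. By~\eqref{eq:hit}, the sum is at most $d\,2^{1-r}$.
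\item Suppose $j<r\le i$. Condition on $X_0,\dots,X_{i-r}$ and on the walks $X^\alpha$. Only darts whose terminal is within distance $2r+R$ of $X_{i-r}$ can contribute. There is at most one such terminal, and so at most three such darts. Each contributes $O(2^{-r})$ by~\eqref{eq:hit}.
\item Suppose $i,j<r$. The two terminals differ, since $p$ and $q$ are more than $2r$ apart. The images are then more than $3r>R$ apart.
\end{itemize}
This proves~\eqref{eq:collide}.

The Lov\'asz local lemma~\cite{AS} says, in particular, that a family of events can be avoided if, for each event, its probability and those of its neighbors in a dependency graph sum to at most $1/4$. Each of our events involves at most two of the $W_f$, so this sum is $o(1)$. Choose the walks so that no event occurs.

Two nodes of $\Gamma^\Lambda$ at distance greater than $2r$ now have images more than $R$ apart. For two nodes at distance at most $2r$, a shortest path between them maps to a walk. By cleanness, this is the only walk of length at most $2r$ between their images. Hence $\psi$ is injective and its image is $R$-isolated.
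\end{proof}

\subsection{A programmable pattern}\label{sec:program}

An \emph{elementary equation} states that a sum of one, two or three nonnegative unknowns, not necessarily distinct, equals one. The next reduction is standard (compare~\cite{Itai,PW1}).

\begin{lemma}\label{lem:elementary}
If $A\xi=b$ has size $L$, then $\{\xi\in[0,1]^n:A\xi=b\}$ is a coordinate projection of the solution set of $O(L\log L)$ elementary equations.
\end{lemma}

\begin{proof}
Give every unknown $u$ a complement, with $u+\bar u=1$. Then $u+u'=w$ is expressed by $u+u'+\bar w=1$. This provides addition, halving and equality of values in $[0,1]$. Add an unknown $\xi_0=1$, and write each row as $\sum_ia_i\xi_i=\sum_ia_i'\xi_i$ with nonnegative integer coefficients.

Put $\nu=\lceil\log 2L\rceil$, and form each $2^{-\nu}\xi_i$ by halving. For one side of a row, let $S_p\le1/2$ be the sum of the $2^{-\nu}\xi_i$ for which bit $p$ of $a_i$ is one. Set $h_0=0$ and $h_{p+1}=(h_p+S_p)/2\le1/2$. If $B$ is the largest bit length in the row, then $h_B=2^{-B-\nu}\sum_ia_i\xi_i$. Do the same for the other side, and equate the results.
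\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $m=O(N/\log^{C-1}N)$ bound the number of equations in Lemma~\ref{lem:elementary}. We build a pattern $\Gamma$ that depends only on $m$.

A \emph{link} is a path of four edges between two variables. It forces their values to agree. Take $3m$ input variables and link consecutive ones. Take $3m$ output variables, divided into triples, and attach a check to each triple. Join the inputs to the outputs by Batcher's sorting network~\cite{Bat}, which has $O(m\log^2m)$ comparators and depth $O(\log^2m)$. Its wires become links. Each comparator becomes two entry variables and two exit variables, with each entry linked to each exit. All degrees are at most three.

For $C\ge C_1+4$, Lemma~\ref{lem:embedding} gives an $R$-isolated copy of $\Gamma^\Lambda$, with $R$ as in Lemma~\ref{lem:isolation}. The table records $G$, this copy and $y^0$.

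Given the elementary equations, assign each one a check. Assign each occurrence of an unknown its own output at that check. Also assign it its own input, so that the occurrences of each unknown have consecutive inputs. Extend this matching of inputs to outputs to a permutation. Sorting by destination then produces node-disjoint routes. Keep only
\begin{itemize}
\item the routes of the occurrences,
\item the links between inputs of the same unknown, and
\item the assigned checks with their edges to the assigned outputs.
\end{itemize}
Call the resulting subpattern $\Gamma_0$. Reading one input for each $\xi_t$ projects $\mathcal P(\Gamma_0^\Lambda)$ onto $\mathcal P$.

The copy of $\Gamma_0^\Lambda$ is still $R$-isolated. If a forbidden walk used an edge outside $\Gamma^\Lambda$, it would contain a walk forbidden for $\Gamma^\Lambda$. Otherwise it would traverse a whole deleted path, whose length $\Lambda$ exceeds $R$. Lemmas~\ref{lem:isolation} and~\ref{lem:syndrome} now give the stated optimal set.

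The computation consists of local replacements, prefix sums, sorting and table look-ups. These take time $N\polylog N$ and have circuits of polynomial size and polylogarithmic depth.
\end{proof}

\section{The number of ADMM iterations}\label{sec:admm}

In this section we turn to Algorithm~1 of~\cite{BLDR}, with penalty $\mu$ and over-relaxation parameter $\rho$, where $\rho=1$ gives the basic algorithm. Let $P$ stack the matrices $P_j$, and let $\Pi$ project onto $\PP_d^M$. Let $J_\gamma(w)$ be the projection of $w-P\gamma/(\mu d_v)$ onto $P[0,1]^N$. In terms of the replicas $z$, the multipliers $\lambda$ and $v=z+\lambda/\mu$, the algorithm reads
\begin{equation}\label{eq:admm}
v^0=0,\qquad z^k=\Pi(v^k),\qquad Px^{k+1}=J_\gamma(2z^k-v^k),\qquad v^{k+1}=v^k+\rho(Px^{k+1}-z^k).
\end{equation}
This is its Douglas--Rachford form~\cite{EB}. The map $T_\gamma:v^k\mapsto v^{k+1}$ equals $(1-\frac\rho2)I+\frac\rho2(2J_\gamma-I)(2\Pi-I)$. It is therefore nonexpansive for $0<\rho\le2$.

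\begin{theorem}\label{thm:admm}
Fix $\mu>0$ and $\rho\in(0,2]$. There is a constant $C=C(d)$ such that every sufficiently long $\delta$-good code admits a vector $\gamma\in\{-1,0,1\}^N$, with exactly one negative entry, for which the iterates~\eqref{eq:admm} satisfy
\[
\|x^k-x^*\|_\infty\ge0.9\qquad\text{for all }1\le k\le2^{N/\log^CN}
\]
and every optimum $x^*$ of~\eqref{eq:lp}.
\end{theorem}

Such a $\gamma$ arises when the zero codeword suffers one error and a set of erasures. A different common magnitude of its nonzero entries only rescales $\mu$.

\begin{proof}
Put $C=C_1+3$, $n=\lceil N/\log^CN\rceil$ and $m=n\lceil\log^2N\rceil$. Take variables $u_0,\dots,u_n$. For $1\le t\le n$, add a check $c_t$ joined once to $u_{t-1}$ and twice to $u_t$. Attach to $u_0$ a \emph{tail}, an alternating path of $m$ checks and $m$ variables. Lemma~\ref{lem:embedding} gives a $4$-isolated copy $\Gamma$ of the subdivided pattern.

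Let $F$ be the set of variables outside $\Gamma$ that are adjacent to a check of $\Gamma$. By isolation, each is adjacent to only one such check. Set $\gamma=-1$ at $u_0$, $\gamma=1$ on $F\cup\{u_1,\dots,u_n\}$, and $\gamma=0$ elsewhere.

We first find a feasible point. Give the value $2^{-t}$ to $u_t$ and to the variables on its subdivided edges. Give the value $1$ to the tail, $0$ to $F$, and $1/2$ to all other variables. The checks of $\Gamma$ see $(a,a,0,\dots,0)$ or $(2a,a,a,0,\dots,0)$, and both lie in $\PP_d$. Any other check has at most one neighbor in $\Gamma\cup F$. It thus sees at least two values $1/2$, so its constraint holds too. The cost of this point is $-1+\sum_{t=1}^n2^{-t}=-2^{-n}$.

Next put $\varphi_t=1-2^{t-n-1}$. Let $j$ be $c_t$ or a check on one of its three subdivided edges. Let $\lambda_j^*$ equal $\varphi_t$ at the neighbor of $j$ that is nearest to $u_0$ within $\Gamma$, and $-\varphi_t$ at its other $d-1$ neighbors. Set $\lambda^*_j=0$ for all remaining checks. On $\PP_d$ no coordinate exceeds the sum of the others, so
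\begin{equation}\label{eq:normal}
(\lambda_j^*)^Tz\le0\qquad\text{for all }z\in\PP_d .
\end{equation}
Let $\tilde\gamma=\gamma+P^T\lambda^*$. We have $2\varphi_t-\varphi_{t+1}=1$ and $\varphi_{n+1}=0$. Hence $\tilde\gamma$ equals $-2^{-n}$ at $u_0$, is positive on $F$, and vanishes elsewhere. By~\eqref{eq:normal}, every feasible $x$ has $\gamma^Tx\ge\tilde\gamma^Tx\ge-2^{-n}$. So every optimum equals $1$ at $u_0$ and $0$ on $F$. The checks of the tail then force it to equal $1$ on the whole tail.

Now obtain $\gamma'$ from $\gamma$ by adding $2^{-n}$ at $u_0$, and put $v^*=\lambda^*/\mu$. By~\eqref{eq:normal}, $\Pi(v^*)=0$. Since $\gamma'+P^T\lambda^*\ge0$, also $J_{\gamma'}(-v^*)=0$. Thus $v^*$ is a fixed point of $T_{\gamma'}$. The maps $J_\gamma$ and $J_{\gamma'}$ differ by at most $2^{-n}/\mu$ in Euclidean norm. Nonexpansiveness gives
\[
\|v^k-v^*\|_2\le\|v^*\|_2+2k\,2^{-n}/\mu,\qquad\|Px^{k+1}\|_2\le\|v^k-v^*\|_2+2^{-n}/\mu .
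\]
The vector $\lambda^*$ has $O(n\log N)$ nonzero entries, each of magnitude at most one. Hence $\|x^k\|_2^2=O(\mu^{-2}n\log N)$ for $1\le k\le2^n$. The tail has at least $n\log^2N$ variables. For large $N$, one of them therefore has $x_i^k\le0.1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a $\delta$-good code, and hence on almost every code covered by Proposition~\ref{prop:random}, the received bits alone can make the decoding LP simulate any LP of nearly the same size. Even its hard decisions carry the answer. Unless linear feasibility has a nearly linear time algorithm with advice, a linear-time guarantee for these decisions must therefore use some property of the noise. This is consistent with~\cite[Prop.~1]{BLDR}, since a point can have nearly optimal cost and still lie far from every optimum.

Two questions remain open. Our BSC words violate almost all checks, and we do not know whether hardness persists for words on which the LP has a unique integral optimum. Also, the proof of Theorem~\ref{thm:admm} uses erasures. We have not proved the corresponding iteration bound for the BSC.

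\appendix
\section{Random regular codes}

We prove Proposition~\ref{prop:random}. For fixed degrees, the configuration model gives a simple graph with probability bounded away from zero. High-probability statements therefore transfer from it to the uniform model.

\emph{(C1).} Brito, Dumitriu and Harris~\cite{BDH} show that, with high probability, $H$ has real rank $M$ and all its singular values except the largest lie in
\[
\big[\sqrt{d-1}-\sqrt{d_v-1}-o(1),\ \sqrt{d-1}+\sqrt{d_v-1}+o(1)\big].
\]
Since $3\le d_v<d$, the limiting interval lies strictly between $0$ and $\sqrt{d_vd}$.

\emph{(C2).} Put $\eta=(d/d_v-1)/2$ and take $\delta\le\eta$. Expose the $ds$ edges of a set of $s$ checks one at a time. If the set violates (C2), at least $(1+\eta)s$ of them reach a variable that has already been seen. Each does so with conditional probability $O(s/N)$. The expected number of violating sets of size $s$ is thus at most
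\[
\binom Ms2^{ds}\,O(s/N)^{(1+\eta)s}\le\big(C_2(s/N)^\eta\big)^s,
\]
where $C_2$ depends only on the degrees. For small $\delta$, the sum over $s\le\delta M$ is $o(1)$.

\emph{(C3).} The expected number of cycles of length $k\le\delta\log N$ is $O(d^k)$. So the expected number of nodes on such cycles is $o(\sqrt N)$ for small $\delta$, and Markov's inequality applies.

\emph{(C4).} If $d$ is odd, take the all-ones word. Otherwise we use the fact that, with high probability, the rank of $H$ modulo $2$ is $M$ when $d_v$ is odd and $M-1$ when $d_v$ is even~\cite[Lemma~3.27]{RU}. In the first case every binary vector is a syndrome. In the second, the syndromes are exactly the even-weight vectors. These include the all-ones vector because $M$ is even. \qed

\end{document}
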